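# The Worst-Case Value of Coordinating the Maintenance of a System and Its Deteriorating Sensor

Claude

*Autonomous unpublished manuscript*

## Abstract

A two-state system is monitored by a sensor that becomes less informative with age and can be replaced only during a costly inspection. Van Oosterom, Maillart, and Kharoufeh proposed two heuristics with a constant inspection threshold. One replaces the sensor opportunistically, and the other replaces it periodically. In their examples the opportunistic heuristic is much better. We show that this ranking is reversed in the worst case.

Let $V^*$ be the optimal discounted cost, $c_s$ the cost of an inspection, and $K$ the cost of an inspection with sensor replacement. Periodic replacement with age-dependent thresholds loses a factor of at most $1+c_s/K$, and this factor is sharp. The periodic heuristic always costs at most $3V^*+K$. It achieves the sharp factor when successive system states are nonnegatively correlated and the out-of-control penalty is sufficiently large. The opportunistic heuristic has no constant-factor guarantee: as the optimal cost per period tends to zero, its worst-case cost per period is asymptotic to the geometric mean of that cost and $c_s$. Here costs per period exclude a policy-independent term for system replacements, and the optimal one includes the installation of the first sensor.

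**Keywords:** Maintenance optimization; Sensor deterioration; Partially observable Markov decision process; Threshold policy; Worst-case analysis

## 1 Introduction

Condition-based maintenance relies on sensors to decide when a site visit is worth its cost. The sensors themselves wear out, and renewing one also requires a visit. An operator can renew sensors on a calendar, which is easy to plan and to audit. Alternatively, the operator can wait until the condition of the system calls for a visit and renew the sensor then. The second practice saves a setup cost, but it leaves the aging sensor in charge of triggering its own replacement.

Van Oosterom, Maillart, and Kharoufeh [13] model this situation as a partially observable Markov decision process (POMDP). They prove that it is optimal to inspect when the probability that the system is out of control exceeds a threshold that depends on the sensor age. They also introduce two heuristics with a constant threshold. Heuristic $H_1$ replaces the sensor at the first inspection after a given age, and heuristic $H_2$ replaces it periodically. In two numerical examples, the optimality gaps are 1.0% and 1.5% for $H_1$, against 11.9% and 14.8% for $H_2$. This suggests that sharing visits is the important form of coordination and that age-dependent thresholds are a minor refinement.

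### 1.1 Problem Description and Contributions

We ask how much each form of coordination can be worth over all deteriorating sensors that the model allows. There are three results.

First, the worst-case value of sharing visits is exactly a factor $1+c_s/K$, which is less than two (Theorem 1). The upper bound holds for every transition matrix, discount factor, and sensor.

Second, if the threshold is also held constant, as in $H_2$, the cost is still at most $3V^*+K$ (Theorem 2). For a system with nonnegatively correlated states and a large out-of-control penalty, the worst-case factor remains exactly $1+c_s/K$. In general, some additive term is necessary.

Third, $H_1$ can be worse than the optimum, and worse than $H_2$, by an arbitrarily large factor. We bound its loss by a square-root law whose leading constant is sharp (Theorem 3). If $p$ is the probability of going out of control in one period, the worst-case ratio of its cost to $V^*+K$ has order $p^{-1/2}$ for fixed $c_s$ and $K$.

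### 1.2 Related Literature

The closest work is [13], whose model and monotonicity results we use. Genda and Jin [5] study threshold policies for a multi-state system with a deteriorating sensor. Liu et al. [6] estimate system and sensor degradation jointly with a Kalman filter. Poppe et al. [10] coordinate condition-based maintenance of one component with visits made for other components. We know of no previous worst-case guarantee for either heuristic of [13].

The comparison between periodic and opportunistic replacement is classical for a fully observed unit under minimal repair. Barlow and Hunter [3] replace the unit periodically, whereas Muth [7] replaces it at the first failure after a given age; see also Phelps [9]. Our Example 1 reproduces this comparison, with false alarms in the role of minimal repairs.

Constant thresholds on a posterior probability go back to Shiryaev [12]. Banerjee et al. [2] study them for periodically varying observation laws and prove asymptotic optimality as false alarms become rare. In our setting the threshold also determines when the observation law is renewed, which is the source of the failure of $H_1$.

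Three tools in our proofs are standard: bounding the cost of a policy by a supersolution of its evaluation equations (Puterman [11]), shifting costs by a potential (Ng et al. [8]), and extending a POMDP value function homogeneously to unnormalized beliefs (cf. Åström [1]).

Section 2 recalls the model, and Section 3 states the bounds. Section 4 constructs the worst-case instances, and Section 5 concludes. The upper bounds are proved in the Appendix.

## 2 Model Formulation

We follow [13]. The system is in control (state 1) or out of control (state 2) and evolves according to a transition matrix $[p_{ij}]$. Write
$$p=p_{12},\qquad \lambda=p_{22}-p_{12}.$$
A sensor of age $t\in\mathbb N_0$ reports an observation $k$ from a finite set with probability $q_{ik}(t)$ in state $i$. The matrices $Q(t)=[q_{ik}(t)]$ decrease in the order of Blackwell [4]: $Q(t+1)=Q(t)X(t)$ for some stochastic matrix $X(t)$.

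The information state is $(\pi,t)$, where the belief $\pi$ is the probability of state 2. There are three actions.

- Action $C$ (continue) costs $\pi c_d$. With $y=p+\lambda\pi$, observation $k$ then has probability $\sigma_k=(1-y)q_{1k}(t+1)+yq_{2k}(t+1)$. It leads to $(\psi_k,t+1)$, where $\psi_k=yq_{2k}(t+1)/\sigma_k$.
- Action $S$ (inspect, and replace the system if necessary) costs $c_s+\pi c_r$. The process then moves as under $C$ from $(0,t)$.
- Action $R$ (do the same and replace the sensor) costs $c_s+c_i+\pi c_r$. The process then moves as under $C$ from $(0,0)$.

Here $c_d,c_s,c_i>0$ and $c_r\ge0$, and costs are discounted by $\beta<1$. Put
$$K=c_s+c_i,\qquad \gamma=c_s/K,\qquad d=c_d-(1-\beta\lambda)c_r .$$
Throughout, we assume $p>0$, $\beta>0$, and
$$d>(1-\beta\lambda)c_s. \tag{1}$$
In the excluded cases, never inspecting is optimal from $(0,0)$ (see [13, Theorem 1]), and that policy belongs to every class considered below.

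Let $V(\pi,t)$ be the optimal value function, and let $V^*=V(0,0)$. We use the following known facts.

**Proposition 1** ([13, Lemmas 1–3 and Proposition 3]). *The function $V(\pi,t)$ is concave and nondecreasing in $\pi$, and nondecreasing in $t$. At every age, $C$ is optimal at $\pi=0$, and $S$ or $R$ is optimal at $\pi=1$.*

We compare $V^*$ with three classes of policies. In each, $T\in\{1,2,\dots\}\cup\{\infty\}$, and $T=\infty$ means that the sensor is never replaced.

- A *periodic policy* takes action $R$ exactly when the sensor age is $T$. It chooses freely between $C$ and $S$ at other times.
- An *$H_2$ policy* is a periodic policy that, at ages $t<T$, takes action $S$ if and only if $\pi>\theta$, for a constant $\theta\in[0,1]$.
- An *$H_1$ policy* continues if $\pi\le\theta$. Otherwise it takes action $S$ if $t<T$ and action $R$ if $t\ge T$.

Let $V^P$, $V^{H_2}$, and $V^{H_1}$ be the infima of the expected discounted cost from $(0,0)$ over these classes. The last two are the costs of the heuristics in [13], and $V^*\le V^P\le V^{H_2}$.

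Finally, define
$$g=(1-\beta)(V^*+K)-\beta p c_r. \tag{2}$$
This is the optimal cost expressed per period. It includes the installation of the first sensor and excludes a term for system replacements that is common to all policies (Lemma 1).

## 3 Worst-Case Bounds

### 3.1 Periodic Sensor Replacement

We begin by giving up shared visits while retaining age-dependent thresholds.

**Theorem 1.** *In every instance, $V^P\le(1+\gamma)V^*$. For all $c_s,c_i>0$, the factor $1+\gamma$ is best possible, even among instances with $p_{22}=1$ and $c_r=0$.*

The policy in the proof is explicit. It inspects according to the optimal thresholds, and it replaces the sensor at the first age $T$ at which
$$V(0,T)-V(0,0)\ge \frac{K}{1+\gamma}.$$
In particular, a calendar is nearly optimal whenever the sensor is expensive relative to the visit.

### 3.2 Periodic Replacement with a Constant Threshold

Heuristic $H_2$ gives up both forms of coordination. Its loss is nevertheless bounded.

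**Theorem 2.**

*(a) In every instance, $V^{H_2}\le3V^*+K$. More precisely,*
$$V^{H_2}\le\begin{cases}(1+\gamma)V^*+\beta\lambda(V^*+K),&\lambda\ge0,\\ 2V^*,&\lambda<0.\end{cases}$$

*(b) Suppose that $\lambda\ge0$ and*
$$pd\ge\lambda K(1+K/c_s). \tag{3}$$
*Then $V^{H_2}\le(1+\gamma)V^*$. For all $c_s,c_i>0$, this factor is best possible among such instances.*

*(c) There is no constant $A$ such that $V^{H_2}\le AV^*$ in every instance.*

Condition (3) does not involve the sensor and holds once $c_d$ is large enough. Under it, a constant threshold adds nothing to the worst-case loss from periodic replacement.

The additive term in (a) is the cost of a single sensor replacement. Lemmas 1 and 2 give $V^*\ge\beta pc_s/(1-\beta)$, so this term becomes negligible as $\beta\uparrow1$.

### 3.3 Opportunistic Replacement with a Constant Threshold

One might expect $H_1$ to have a better guarantee than $H_2$, since it retains shared visits. In fact its guarantee is of a different order.

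**Theorem 3.**

*(a) In every instance,*
$$(1-\beta)\,(V^{H_1}-V^*)\le\sqrt{c_s\,g}.$$
*Consequently, $V^{H_1}-V^*\le p^{-1/2}(V^*+K)$.*

*(b) For all $c_s,c_i>0$, there is a sequence of instances with $p_{22}=1$ and $c_r=0$, all satisfying (3), along which*
$$g\to0\qquad\text{and}\qquad \frac{(1-\beta)V^{H_1}}{\sqrt{c_s\,g}}\to1 .$$
*Along this sequence, $V^{H_1}/(V^*+K)\to\infty$ and $V^{H_1}/V^{H_2}\to\infty$.*

*(c) For all $c_s,c_i>0$ and $p\in(0,1/4]$, some instance satisfies*
$$V^{H_1}\ge\frac{\gamma}{144}\,p^{-1/2}(V^*+K).$$

The mechanism is as follows. A young sensor occasionally issues a weak warning that does not justify an inspection. An old sensor keeps the belief just below the level produced by such a warning. A threshold below that level causes many needless inspections. A higher threshold lets the old sensor stay in service until the system actually fails.

**Remark 1.** A deadline repairs $H_1$. Consider policies that follow an $H_1$ rule but take action $R$ unconditionally at some age $T'\ge T$. This class contains both heuristics. Its best cost is therefore at most $V^{H_1}$ and satisfies the upper bounds of Theorem 2.

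## 4 Worst-Case Examples

The examples in this section prove the lower bounds of Section 3. In all of them, $p_{22}=1$ and $c_r=0$.

### 4.1 A Sensor That Develops False Alarms

**Example 1** (sharpness in Theorems 1 and 2(b)). Fix an integer $L>K/c_s$. Take $\beta$ close enough to 1 that
$$r=\frac{(1-\beta)K}{c_s(1-\beta^L)}<1,$$
and take $p<r$. The sensor is binary and always gives an alarm in state 2. In state 1 it gives no alarm at ages $t<L$, and it gives an alarm with probability $(r-p)/(1-p)$ at ages $t\ge L$. The Blackwell condition holds because the young sensor is perfect. Choose $c_d\ge c_s/p$ large enough for (3).

Under any policy, a sensor of age at least $L$ gives an alarm with probability at least $r$. The belief after an alarm is at least $p$, so every action then costs at least $c_s$. Hence a periodic policy with $L\le T\le\infty$ costs at least
$$\frac{rc_s\sum_{t=L}^{T-1}\beta^t+\beta^TK}{1-\beta^T}=\frac{\beta^LK}{1-\beta^L}.$$
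If $T<L$, the replacements alone cost more than this.

Now consider the policy that takes action $R$ at every alarm. It costs $Kz/(1-z)$, where $z=E[\beta^\tau]$ and $\tau$ is the time of the first alarm. As $p\downarrow0$, we have $z\to\beta^Lr/(1-\beta+\beta r)$. Therefore
$$\liminf_{p\downarrow0}\frac{V^P}{V^*}\ge\frac{(1-\beta)/r+\beta-\beta^L}{1-\beta^L}=\gamma+\frac{\beta-\beta^L}{1-\beta^L}.$$
The right-hand side tends to $1+\gamma-1/L$ as $\beta\uparrow1$. Letting $L\to\infty$ proves both sharpness claims, since $V^{H_2}\ge V^P$.

### 4.2 A Sensor That Does Not Trigger Its Own Replacement

**Example 2** (Theorem 3(b) and (c)). Let $p\le1/4$, $p\le a\le1/2$, and $L\ge2$. Put
$$c_d=\frac{ac_s}{p^2},\qquad \ell=\frac{p(1-p)}{1-2p}.$$
The observations are *clear*, *warning*, and *alarm*, in this order, and
$$Q(t)=\begin{pmatrix}1-a&a&0\\0&a\ell&1-a\ell\end{pmatrix}\ \ (t<L),\qquad Q(t)=\begin{pmatrix}0&1&0\\0&p&1-p\end{pmatrix}\ \ (t\ge L).$$
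We call the sensor young in the first case and old in the second. Note that $a\ell\le p$. The old sensor is obtained from the young one by turning every clear reading into a warning, and every alarm into a warning with probability $(p-a\ell)/(1-a\ell)$. Thus the Blackwell condition holds.

*The optimal cost.* Replace the sensor at age $L$, and otherwise inspect only at alarms. If $y_n$ is the probability of state 2 at epoch $n$, then $y_0=0$ and $y_{n+1}\le p+a\ell y_n$. Hence $y_n\le p/(1-p)$. An epoch without sensor replacement has expected cost at most $y_n(c_s+a\ell c_d)$. Since $(1-\beta)/(1-\beta^L)\le 1/L+1-\beta$, we obtain
$$g\le c_s\frac{a^2+p}{1-2p}+K\Big(\frac1L+1-\beta\Big). \tag{4}$$

*The cost of $H_1$.* In terms of the odds $o=\pi/(1-\pi)$, a warning produces the update
$$o\mapsto\frac{p(o+p)}{1-2p}\ \ \text{(young)},\qquad o\mapsto\frac{p(o+p)}{1-p}\ \ \text{(old)}.$$
Let $o^*=p^2/(1-2p)$. Both maps are increasing. The first sends $0$ to $o^*$, and the second is a contraction with fixed point $o^*$. After a warning from an old sensor we have $\pi\ge p^2$, so every action costs at least $ac_s$.

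Fix an $H_1$ policy. Let $P_1$ be the law of its history when all observations are generated in state 1, and put $\rho=\beta(1-p)$. The first $n$ transitions are free of failures with probability $(1-p)^n$. The cost of the policy is therefore at least $\sum_n\rho^nE_1[\text{cost at epoch }n]$. There are two cases.

Suppose the odds of the threshold are less than $o^*$. Then every warning from a young sensor triggers an inspection. Under $P_1$, each epoch $n\ge1$ has expected cost at least $ac_s$, whatever the sensor age. The total is at least $ac_s\rho/(1-\rho)$.

Suppose instead that the odds of the threshold are at least $o^*$. After any action the belief is at most the threshold, and a warning from an old sensor keeps it so. Let $\tau$ be the first epoch at which the age is $L$. Under $P_1$, no inspection occurs from $\tau$ onward. The total is therefore at least $ac_sE_1[\rho^\tau]/(1-\rho)$.

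We estimate $\tau$ in two ways. If all young readings in a block of $L$ epochs are clear, the sensor is old by the end of the block. Hence $E_1[\tau]\le L(1-a)^{-L}$, and Jensen's inequality applies to $E_1[\rho^\tau]$. Also, an inspection before epoch $L$ requires two consecutive warnings, so $P_1(\tau=L)\ge1-La^2$. Combining the two cases gives
$$V^{H_1}\ge\frac{ac_s}{1-\rho}\max\Big\{\rho^{\,L(1-a)^{-L}},\ (1-La^2)\rho^L\Big\}. \tag{5}$$

*Part (b).* Let $a\downarrow0$ and $L=\lceil a^{-3}\rceil$. Choose $1-\beta=a(1-a)^L/L$ and $p=a(1-\beta)$. Then (4) and (5) give
$$g\le(1+o(1))\,a^2c_s,\qquad (1-\beta)V^{H_1}\ge(1-o(1))\,ac_s .$$
Theorem 3(a) supplies the matching bound $(1-\beta)V^{H_1}\le g+\sqrt{c_sg}$. Condition (3) holds for small $a$ because $pd=ac_s/p\to\infty$. The last two limits in part (b) follow from (2) and Theorem 2.

*Part (c).* Take $a=\sqrt p$, $\beta=1-p$, and $L=\lfloor1/(2p)\rfloor\ge1/(4p)$. Then (4) gives $g\le9pK$. In (5) we have $1-\rho\le2p$, $La^2\le1/2$, and $\rho^L\ge(1-p)^{1/p}\ge1/4$. Thus $(1-\beta)V^{H_1}\ge c_s\sqrt p/16$, and dividing by $g$ proves the claim.

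### 4.3 A Sensor That Is Too Expensive to Replace

**Example 3** (Theorem 2(c)). For a large integer $n$, let
$$c_s=1,\quad c_d=n^6,\quad c_i=n^7,\quad p=n^{-10},\quad \beta=1-n^{-4},\quad L=\lceil2n^4\ln n\rceil,$$
so that $\beta^L\sim n^{-2}$. The sensor is binary and always gives an alarm in state 2. In state 1 it gives an alarm with probability $a=n^{-3}$ before age $L$, and with probability 1 from age $L$ onward. The old sensor is uninformative, so the Blackwell condition holds.

Consider a policy that never replaces the sensor. Before age $L$, it inspects once two consecutive alarms have occurred since the last inspection. Each failure then incurs the penalty at most once, so the expected cost per period is $O(a^2+pc_d)=O(n^{-4})$. The policy also inspects at age $L$ and every $n^2$ periods afterward. Each of these later cycles has expected cost at most $1+n^4pc_d=2$. Hence $V^*=O(1)$.

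Now fix an $H_2$ policy. If $T\le L+n^4$, its first sensor replacement has discounted cost $\Omega(n^5)$, so suppose that $T>L+n^4$. Let $\pi_1=p/(p+(1-p)a)\sim n^{-7}$, the smallest belief that can follow an alarm from the young sensor. If $\theta<\pi_1$, every such alarm triggers an inspection, and the cost is at least $a(\beta-\beta^L)/(1-\beta)\sim n$.

If $\theta\ge\pi_1$, consider the epochs $L,\dots,L+n^4$, and call an epoch *cheap* if its belief is below $\pi_1/2$. While the belief is at most $\pi_1$, no inspection occurs, and the belief rises by between $p/2$ and $p$ per period. A run of cheap epochs thus has length at most $n^3+1$, and successive runs are separated by at least $n^3/3$ epochs. For large $n$, at least one fifth of the epochs considered are not cheap. Each of these costs at least $1/(3n)$ and has discount weight $\Omega(n^{-2})$. Hence $V^{H_2}=\Omega(n)$.

## 5 Conclusions

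The two forms of coordination in [13] have very different worst-case values. Sharing visits is worth at most a factor $1+c_s/K$. Responding to the sensor age when deciding whether to visit at all, through either the threshold or a deadline, can be worth an unbounded factor. The heuristic with the least coordination is thus the one with a uniform guarantee.

One constant remains undetermined. Let $A^*$ be the least $A$ such that $V^{H_2}\le AV^*+K$ in every instance. Theorem 2(a) gives $A^*\le3$. Example 1, with $c_i/c_s\downarrow0$ and $\beta\uparrow1$, gives $A^*\ge2$. We have identified the exact factor for $H_2$ only when $\lambda\ge0$ and (3) holds. It would also be useful to know which of these guarantees survive when the condition of the sensor is random and hidden.

## Appendix

We first remove the system replacement cost.

**Lemma 1.** *Replacing $(c_d,c_r)$ by $(d,0)$ lowers the cost of every policy from $(0,0)$ by exactly $\beta pc_r/(1-\beta)$.*

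*Proof.* Let $\phi(\pi)=\pi c_r+\beta pc_r/(1-\beta)$. The next belief has mean $p+\lambda\pi$ under $C$ and mean $p$ under $S$ or $R$. Hence $\phi(\pi)-\beta E[\phi(\text{next belief})]$ equals $(1-\beta\lambda)\pi c_r$ under $C$, and it equals $\pi c_r$ under $S$ or $R$. These are exactly the reductions in immediate cost. Their expected discounted sum telescopes to $\phi(0)$. ∎

This substitution leaves $d$, $g$, and conditions (1) and (3) unchanged. Each upper bound in Theorems 1–3 is preserved when the same nonnegative constant is added to the cost of every policy. From now on, we therefore assume $c_r=0$ and $c_d=d$.

For a bounded function $f$, write
$$H^C(\pi,t,f)=d\pi+\beta\sum_k\sigma_kf(\psi_k,t+1),$$
where terms with $\sigma_k=0$ are omitted. Put
$$v_t=V(0,t),\qquad M_t=\min\{v_t+c_s,\ v_0+K\},\qquad G_t(\pi)=H^C(\pi,t,V)-d\pi .$$
By Proposition 1, the optimality equations give
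$$V(\pi,t)=\min\{d\pi+G_t(\pi),\ M_t\},\qquad G_t(0)=v_t,\qquad V(1,t)=M_t. \tag{6}$$
Moreover, $g=(1-\beta)(v_0+K)\ge(1-\beta)v_t$ for all $t$.

The next lemma bounds the slope of $G_t$ uniformly in the sensor age.

**Lemma 2.** *For all $t$ and $\pi$:*

*(i) $\beta v_{t+1}\le v_t$, and hence $\beta M_{t+1}\le M_t$.*

*(ii) $\beta pc_s\le(1-\beta)v_0\le\beta c_s$, and hence $pc_s\le g\le K$.*

*(iii) If $\lambda\ge0$, then $v_t\le G_t(\pi)\le v_t+\nu\pi$, where $\nu=\lambda g/p$.*

*(iv) If $\lambda<0$, then $v_t-\beta pd\pi\le G_t(\pi)\le v_t$.*

*Proof.* Regard $\sigma_k$ and $\psi_k$ as functions of $y\in[0,1]$, and define
$$\Phi_t(y)=\sum_k\sigma_k\,[V(\psi_k,t+1)-v_t].$$
Each term is the perspective of a concave function, composed with an affine map of $y$. Thus $\Phi_t$ is concave. We have $\Phi_t(0)=v_{t+1}-v_t\ge0$ and $\Phi_t(y)\le\Phi_t(1)=M_{t+1}-v_t$, so $\Phi_t$ is nondecreasing. Furthermore,
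$$G_t(\pi)=\beta v_t+\beta\Phi_t(p+\lambda\pi),\qquad \beta\Phi_t(p)=(1-\beta)v_t. \tag{7}$$

(i) Combine (7) with $\Phi_t(0)\le\Phi_t(p)$.

(ii) Concavity gives $\Phi_0(p)\ge p\Phi_0(1)\ge pc_s$, which is the lower bound. For the upper bound, the policy with $\theta=0$ and $T=\infty$ pays no penalty and costs at most $\beta c_s/(1-\beta)$.

(iii) Monotonicity, concavity, and $\Phi_t(0)\ge0$ give
$$\Phi_t(p)\le\Phi_t(p+\lambda\pi)\le(1+\lambda\pi/p)\,\Phi_t(p).$$
Now use (7) and $(1-\beta)v_t\le g$.

(iv) By (7), every $G_t$ is nonincreasing, which gives the upper bound. By (6), $V(\pi,t+1)\le v_{t+1}+d\pi$. Since $\sum_k\sigma_k\psi_k=y$, the concave function $\Phi_t(y)-dy$ is largest at $y=0$ and is therefore nonincreasing. Thus $\Phi_t(p+\lambda\pi)\ge\Phi_t(p)-d|\lambda|\pi$. Finally, $|\lambda|\le p$. ∎

All the upper bounds rest on the following verification lemma.

**Lemma 3.** *Let $\bar T\in\{1,2,\dots\}\cup\{\infty\}$. Consider a stationary policy that continues at $(0,t)$ for all $t<\bar T$ and, if $\bar T$ is finite, always takes action $R$ at age $\bar T$. Let $f$ be bounded and $e\ge0$. Suppose that, at every state with $t\le\bar T$,*

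- *(C) $H^C(\pi,t,f)\le f(\pi,t)+e$ if the policy takes action $C$;*
- *(S) $f(\pi,t)\ge f(0,t)+c_s$ if it takes action $S$;*
- *(R) $f(\pi,t)\ge f(0,0)+K$ if it takes action $R$.*

*Then its cost from $(0,0)$ is at most $f(0,0)+e/(1-\beta)$.*

*Proof.* Under $S$, the immediate cost plus the discounted expected next value of $f$ is $c_s+H^C(0,t,f)$. Under $R$ it is $K+H^C(0,0,f)$. By (C) at belief 0, followed by (S) or (R), each is at most $f(\pi,t)+e$. The same bound holds under $C$ by assumption. Iterate this inequality and use the boundedness of $f$. ∎

For $\mu\ge1+\gamma$, let $T(\mu)$ be the first age $t$ with $\mu(v_t-v_0)\ge K$, or $\infty$ if there is none. Then $T(\mu)\ge1$. For $t<T(\mu)$ we have $\mu(v_0+K-v_t)>(\mu-1)K\ge c_s$, so
$$\mu(M_t-v_t)\ge c_s\qquad\text{for all }t<T(\mu). \tag{8}$$
If $T=T(\mu)$ is finite, then
$$\mu V(\pi,T)\ge\mu v_T\ge\mu v_0+K\qquad\text{for all }\pi. \tag{9}$$
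For periodic policies we apply Lemma 3 with $\bar T=T$. A threshold greater than 1 is understood as the threshold 1, which defines the same policy.

**Proof of Theorem 1.** Let $\mu=1+\gamma$ and $T=T(\mu)$. At ages $t<T$, continue if $V(\pi,t)=d\pi+G_t(\pi)$, and take action $S$ otherwise. Apply Lemma 3 with $f=\mu V$ and $e=0$.

Condition (C) holds because $d\pi+\mu G_t(\pi)\le\mu(d\pi+G_t(\pi))$. Where $S$ is taken, $V(\pi,t)=M_t$, so (S) is (8). Condition (R) is (9). Hence $V^P\le\mu v_0$. Sharpness is shown in Example 1. ∎

**Proof of Theorem 2.** *Part (a), $\lambda\ge0$.* Let $\mu=1+\gamma$, $T=T(\mu)$, and
$$w=\frac{c_s}{\mu},\qquad \theta=\frac{c_s}{d+\nu+(\mu-1)w}.$$
The function $f$ is constructed by evaluating $V$ at a belief whose odds have been divided by $\mu$.

For $x_1,x_2\ge0$, define
$$U_t(x_1,x_2)=(x_1+x_2)\Big[M_t-V\Big(\frac{x_2}{x_1+x_2},t\Big)\Big],\qquad U_t(0,0)=0 .$$
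Both factors are nonnegative and nondecreasing in $x_1$, so $U_t$ is nondecreasing in $x_1$. The function $U_t$ is convex and positively homogeneous, and hence subadditive. Since $U_t(0,x_2)=0$ by (6), it is nonincreasing in $x_2$.

Given $\pi$, put $N=\mu-(\mu-1)\pi$ and $\pi'=\pi/N$. Define
$$f_0(\pi,t)=\mu M_t-U_t\big(\mu(1-\pi),\pi\big)=N\,V(\pi',t)+(\mu-1)\pi M_t,$$
and let $f(\pi,t)=f_0(\pi,t)+\nu\pi$. Then $f(0,t)=\mu v_t$ and $f(\pi,t)\ge\mu v_t$, so (R) follows from (9).

To check (S), let $t<T$ and $\pi>\theta$. By (8), $M_t-v_t\ge w$. Together with (6) and Lemma 2(iii), this gives $V(\pi',t)-v_t\ge\min\{d\pi',w\}$. Hence
$$f_0(\pi,t)-\mu v_t\ge\min\{d\pi,Nw\}+(\mu-1)\pi w=\min\big\{(d+(\mu-1)w)\pi,\ c_s\big\}.$$
After adding $\nu\pi$, the right-hand side is at least $c_s$, by the choice of $\theta$.

To check (C), let $t<T$ and $\pi\le\theta$. Put $y=p+\lambda\pi$ and $y'=p+\lambda\pi'$. Then
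$$Ny'=\mu(1-\pi)p_{12}+\pi p_{22}\ge y,\qquad N(1-y')=\mu(1-\pi)p_{11}+\pi p_{21}\le\mu(1-y).$$
Write $q_{ik}$ for $q_{ik}(t+1)$. The homogeneity and monotonicity of $U_{t+1}$ give
$$\begin{aligned}
H^C(\pi,t,f_0)&=d\pi+\beta\mu M_{t+1}-\beta\sum_kU_{t+1}\big(\mu(1-y)q_{1k},\ yq_{2k}\big)\\
&\le d\pi+\beta\mu M_{t+1}-\beta N\sum_kU_{t+1}\big((1-y')q_{1k},\ y'q_{2k}\big)\\
&=N\big(d\pi'+G_t(\pi')\big)+(\mu-1)\pi\beta M_{t+1}.
\end{aligned}\tag{10}$$
The inequality $\pi\le\theta$ says that $(d+\nu)\pi\le Nw$. By Lemma 2(iii),
$$d\pi'+G_t(\pi')\le v_t+(d+\nu)\pi'\le v_t+w\le M_t .$$
Thus $d\pi'+G_t(\pi')=V(\pi',t)$. With Lemma 2(i), inequality (10) now yields $H^C(\pi,t,f_0)\le f_0(\pi,t)$. Consequently,
$$H^C(\pi,t,f)\le f_0(\pi,t)+\beta\nu(p+\lambda\pi)\le f(\pi,t)+\beta\lambda g .$$
Lemma 3 with $e=\beta\lambda g$ gives $V^{H_2}\le\mu v_0+\beta\lambda(v_0+K)$.

*Part (a), $\lambda<0$.* If $p>1/2$, the policy with $\theta=0$ and $T=\infty$ costs at most $\beta c_s/(1-\beta)\le2v_0$, by Lemma 2(ii).

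Otherwise take $T=T(2)$, $\theta=c_s/d$, $f=2V$, and $e=0$. Let $t<T$. For $\pi\le\theta$, the quantity $d\pi+2G_t(\pi)$ is at most $2(d\pi+G_t(\pi))$. By Lemma 2(iv) and (8), it is also at most $c_s+2v_t\le2M_t$. This proves (C). For $\pi>\theta$, the same two results give
$$2\big(V(\pi,t)-v_t\big)\ge\min\{2(1-\beta p)d\pi,\ c_s\}=c_s,$$
which is (S). Condition (R) is (9).

*Part (b).* Take $\mu=1+\gamma$, $T=T(\mu)$, $\theta=c_s/(\mu d)$, $f=\mu V$, and $e=0$. Since $g\le K$, condition (3) implies $\mu\nu\le(\mu-1)d$.

Let $t<T$. For $\pi\le\theta$, Lemma 2(iii) and (8) give
$$d\pi+\mu G_t(\pi)\le\mu v_t+(d+\mu\nu)\pi\le\mu v_t+c_s\le\mu M_t .$$
The left-hand side is also at most $\mu(d\pi+G_t(\pi))$, so (C) holds. For $\pi>\theta$, we have $\mu(V(\pi,t)-v_t)\ge\min\{\mu d\pi,c_s\}=c_s$, which is (S). Condition (R) is (9).

Sharpness in part (b) is shown in Example 1, and part (c) is shown in Example 3. ∎

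**Proof of Theorem 3.** Put $x=\sqrt{g/c_s}$ and $e=xc_s=\sqrt{c_sg}$. If $x+\beta p\ge1$, then by Lemma 2(ii) the policy with $\theta=0$ and $T=\infty$ costs at most
$$\frac{(\beta p+x)c_s}{1-\beta}\le v_0+\frac{e}{1-\beta}.$$
Suppose therefore that $\beta p<1-x$. Lemma 2(ii) also gives $\beta p\le x^2$. Hence $\beta p(1+x)\le x^2+(1-x)x=x$, or equivalently
$$(1+x)(1-\beta p)\ge1. \tag{11}$$

Consider the $H_1$ policy with $\theta=e/d$ and with $T$ the first age at which $v_t\ge v_0+c_i$, or $T=\infty$ if there is none. Put
$$\mu=1+\frac1x,\qquad m_t=M_t-c_s=\min\{v_t,\ v_0+c_i\},\qquad f(\pi,t)=m_t+\mu\big(V(\pi,t)-m_t\big).$$
Then $f(0,0)=v_0$. The sequence $m_t$ is nondecreasing, and $\beta m_{t+1}\le m_t$ by Lemma 2(i). We apply Lemma 3 with $\bar T=\infty$.

Let $\pi>\theta$. By Lemma 2(iii) and (iv), and because $v_t\ge m_t$,
$$\mu\big(V(\pi,t)-m_t\big)\ge\min\{\mu(1-\beta p)e,\ \mu c_s\}\ge c_s,$$
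where the last step uses (11). Thus $f(\pi,t)\ge M_t$. For $t<T$ we have $M_t=f(0,t)+c_s$, which gives (S). For $t\ge T$ we have $M_t=f(0,0)+K$, which gives (R).

Now let $\pi\le\theta$. If $V(\pi,t)=d\pi+G_t(\pi)$, then
$$H^C(\pi,t,f)=d\pi+\mu G_t(\pi)-(\mu-1)\beta m_{t+1}\le f(\pi,t)+(\mu-1)(1-\beta)m_t .$$
The last term is at most $g/x=e$. Otherwise $V(\pi,t)=M_t$, so $f(\pi,t)=m_t+\mu c_s$. Since $f(\cdot,t+1)\le m_{t+1}+\mu c_s$, we obtain
$$H^C(\pi,t,f)\le d\theta+\beta(m_{t+1}+\mu c_s)\le e+f(\pi,t).$$
Thus (C) holds in both cases, and $V^{H_1}\le v_0+e/(1-\beta)$.

Finally, $g\ge pc_s$ gives $e\le p^{-1/2}g$, which proves the second assertion of part (a). Parts (b) and (c) are shown in Example 2. ∎
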